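\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\trdeg}{trdeg}

\title{\textbf{Identifiability Without a Given State:\\
Exact World Models Represent the Physics Linearly}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
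Dobrin and Chmiel~\cite{dobrin} showed that a symbolic World Model is
linearly identifiable under any latent distribution, provided that it is
given both the true state and the true law. We remove both provisions for
laws with exponential or trigonometric terms. The state is seen through an
unknown differentially algebraic map, such as a standard neural network, and
the learner only has to predict its own future embedding exactly. We prove
three results:
(1)~if the law uses $s$ transcendental atoms irredundantly, every exact
$k$-step elementary predictor, of any width and depth, carries the $sk$
intermediate arguments of those atoms linearly in its hidden units, apart
from a number of directions whose bound is sharp and independent of $k$;
(2)~for coupled laws, if the predictor is an affine map plus a sum of such
atoms, every non-constant encoder of any width has an exact affine readout of
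all the arguments, at one common time lag; and
(3)~for a fixed analytic architecture with $P$ bounded weights, the first
conclusion follows from $P+1$ samples and is H\"older stable in the training
loss. The hypotheses on the law are explicit. They hold for the standard
discrete-time pendulum and for pinned Kuramoto and Toda networks at all
nonzero couplings. No Gaussianity, stationarity, noise, intervention, chaos
or genericity of the coefficients is used. Purely algebraic laws are not
covered.
\end{abstract}

\section{Introduction}

A World Model has to find the state before it can advance it. Its data are
observations, and the physical variables behind them carry no labels. An
identifiability theorem should therefore explain why a model that predicts
well must have found those variables. Two kinds of guarantee are relevant
here.

\paragraph{The statistical strategy.}
Klindt, LeCun, and Balestriero~\cite{klindt} recover Gaussian latents up to
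rotation from an unknown nonlinear observation map. Later work treats other
latent geometries~\cite{nicollier} and controlled linear
dynamics~\cite{zhang}. These theorems do solve the perception problem, and
they draw their strength from the probability law of the latent process.

\paragraph{The symbolic strategy.}
The Physics-Grounded Symbolic Architecture (PGSA) of~\cite{dobrin} executes
the law of motion as a composition of atoms. Its Symbolic Identifiability
theorem needs no distributional assumption. In that theorem, however, the
input of the model is the state and the transition of the model is the law,
so the identity readout is available from the start. The theorem does not
address a learner that lacks either one.

\paragraph{Why the unknown encoder matters.}
For a deterministic law $W$, every invertible encoder $h$ has a perfect
predictor, $h\circ W\circ h^{-1}$. With a flexible predictor the embedding
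can thus be badly distorted, and prediction appears to identify nothing.

\paragraph{This paper.}
The distortion can hide only a fixed amount of computation, whereas the
computation needed for a rollout grows with its length. The remainder must be
done inside the predictor, and a theorem of Ax forces it to be done on the
true physical variables. We call the argument of an exponential or
trigonometric atom a \emph{phase}. For a pendulum it is the angle. We
establish the following.

\begin{enumerate}[itemsep=2pt,topsep=3pt]
\item \textbf{Identifiability for deep predictors.}
The hidden units of an exact predictor linearly determine the trajectory of
phases, up to a bounded number of directions (Theorem~\ref{thm:hidden}). The
bound is attained (Proposition~\ref{prop:sharp}).
\item \textbf{Exact identifiability with unknown state and unknown law.}
With a symbolic predictor, each phase of a coupled law is an affine function
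of the embedding itself, at a common lag and at every later step
(Theorem~\ref{thm:exact}). The encoder is not assumed to be injective.
\item \textbf{A sharp ceiling on exact prediction.}
Exactness at all horizons takes $s$ transcendental operations per step,
whatever symbolic lossless encoder is used (Corollary~\ref{cor:ceiling}).
\item \textbf{Finite data and inexact training.}
For a fixed architecture, the readout error is bounded by a power of the
loss on finitely many samples (Theorem~\ref{thm:approx}).
\end{enumerate}

Section~\ref{sec:arch} gives the definitions and Section~\ref{sec:main} the
main statements. Proofs are collected in Appendix~\ref{app:proofs}.

\section{The Identifiability Problem}\label{sec:problem}

\paragraph{Setup.}
The state $z\in\R^n$ evolves by an analytic law $W$ with
$\det DW\not\equiv0$. Write $z_t=W^t(z)$. An unknown renderer followed by a
learned encoder produces the context embedding $h(z)$. A second such map $h'$
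produces the target, and usually $h'=h$. A predictor $\Phi$ is \emph{exact at
horizon $k$} if
\begin{equation}\label{eq:exact}
  \Phi(h(z))=h'(z_k)\qquad(z\in U)
\end{equation}
on some open ball $U$ on which all the functions involved are analytic. The
ball may be arbitrarily small. The target is \emph{lossless} if $Dh'$ has
rank $n$ at some point of $W^k(U)$.

\paragraph{The role of the distribution.}
Call a distribution \emph{diffuse} if it gives no mass to the zero set of any
nonzero analytic function on a connected open set. Every distribution with a
density is diffuse. If two analytic maps on a connected open set agree with
positive probability under a diffuse distribution, they agree everywhere on
that set. This is all we ask of the distribution.

\paragraph{The role of branching.}
ReLU and maximum units test the sign of a function. At almost every point, an
analytic function is either nonzero or zero on a whole neighbourhood.
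Applying this to the tests in turn, a network with finitely many tests
follows one analytic branch near almost every state. Countably many balls
cover these states. If the network predicts exactly with positive
probability, \eqref{eq:exact} therefore holds on one of them.
Theorem~\ref{thm:hidden} applies on each such ball, with a readout that may
depend on the ball.

\section{Symbolic Encoders, Predictors, and Laws}\label{sec:arch}

Let $K=\CC(z)$ be the field of rational functions of the state. Analytic
functions may take complex values, while states and embeddings are real.

\begin{definition}[Symbolic Map]
For an analytic map $\phi$ on a connected open subset of $\R^n$, let
$K\langle\phi\rangle$ be the field generated over $K$ by its components and
all their partial derivatives. Its \emph{order} is
$\ord\phi=\trdeg_K K\langle\phi\rangle$. The map is \emph{symbolic} if its
order is finite.
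\end{definition}

These are the differentially algebraic maps. Arithmetic and roots do not
raise the order. Applying $\exp$, $\log$, $\sin$ or $\tanh$ to one component
raises it by at most one, and applying $\operatorname{erf}$ by at most two.
Any analytic activation that satisfies an algebraic differential equation
keeps it finite. Throughout, $h$ and $h'$ are symbolic, of orders at most
$\tau$ and $\tau'$.

\begin{definition}[Program and Phases]
A \emph{program} is a finite list of analytic functions, called nodes. Each
node is an input, a constant, an arithmetic combination or root of earlier
nodes, or the exponential or a logarithm of an earlier node. Nodes of the
last two kinds are \emph{gates}. The \emph{phase} of an exponential gate is
its input, and the phase of a logarithmic gate is its output.
\end{definition}

A sine, sigmoid or $\tanh$ unit uses one gate, whose phase is a constant
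multiple of its pre-activation. The phases of a softmax are its logits. Both
$W$ and $\Phi$ are assumed to be programs. We regard all nodes as functions
of the initial state $z$, and define two $\Q$-vector spaces of functions
modulo constants:
\[
 A_k=\operatorname{span}_\Q\{\text{phases in $k$ steps of }W\},\qquad
 B=\operatorname{span}_\Q\{\text{phases of $\Phi$ on input }h(z)\}.
\]
An element of $A_k\cap B$ is a combination of physical quantities that an
affine probe reads from the predictor without error.

\begin{definition}[Irredundant Law]\label{def:irr}
Let $W(z)=R(z,e^{\theta_1(z)},\dots,e^{\theta_s(z)})$, where $s\ge1$ and
$R(z,w)$ and the $\theta_j$ are rational. For $a\in\CC^s$ put
$f_a(z)=\sum_j a_jw_j\,\partial R/\partial w_j$, evaluated at
$w=e^{\theta(z)}$. The law is \emph{irredundant} if:
\begin{enumerate}[label=\textup{(I\arabic*)},nosep]
\item $\theta\circ W\notin K$ for every nontrivial $\Q$-linear combination
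$\theta$ of the $\theta_j$;
\item $(DW)^{-1}f_a\notin K^n$ for every $a\ne0$.
\end{enumerate}
\end{definition}

By (I1), the atoms feed back into the phases. By (I2), an infinitesimal
rescaling of the atoms cannot be imitated by a rational change of the input.

\begin{definition}[Coupled Law]\label{def:coupled}
Let $S$ be a finite nonempty set of nonzero complex linear forms, and let
\begin{equation}\label{eq:law}
 W(z)=Mz+b+\sum_{\lambda\in S}u_\lambda e^{\lambda z},
 \qquad 0\ne u_\lambda\in\CC^n .
\end{equation}
The law is \emph{coupled} if:
\begin{enumerate}[label=\textup{(C\arabic*)},nosep]
\item $M$ is invertible;
\item every nonzero $\lambda\in\operatorname{span}_\Q S$ has
$\lambda u_\kappa\ne0$ for some $\kappa\in S$;
\item the vectors $M^ju_\lambda$, for $0\le j<n$ and $\lambda\in S$, span
$\CC^n$;
\item the directed graph on $S$ with an edge $\lambda\to\kappa$ whenever
$\lambda u_\kappa\ne0$ is strongly connected.
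\end{enumerate}
\end{definition}

For such a law we take $\theta_1,\dots,\theta_s$ to be a basis of the
additive group generated by $S$. Imaginary forms give sines and cosines.
Condition (C3) is Kalman's rank condition. Examples are given in
Section~\ref{sec:examples}.

\section{Main Results}\label{sec:main}

\begin{proposition}[Order Growth]\label{prop:growth}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $W$ is irredundant, then $\ord W^k=\dim A_k=sk$ for every $k$.
\item If $W$ is coupled, then it is irredundant, and every non-constant
symbolic map $\phi$ satisfies
$\ord(\phi\circ W^k)\ge\frac12\bigl(\lfloor k/n\rfloor-\ord\phi\bigr)$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Hidden-Layer Identifiability]\label{thm:hidden}
Let $W$ and $\Phi$ be any programs, with $\Phi$ exact at horizon $k$. Then
\begin{align}
 \dim(A_k\cap B)&\ge\ord(h'\circ W^k)-\tau-\tau',\label{eq:lossy}\\
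 \dim(A_k\cap B)&\ge\ord W^k-\tau-\tau'
   \qquad\text{if the target is lossless.}\label{eq:lossless}
\end{align}
In particular, for an irredundant law and a lossless target, $A_k\cap B$ has
codimension at most $\tau+\tau'$ in the $sk$-dimensional space $A_k$.
\end{theorem}

In the last case one can set aside at most $\tau+\tau'$ of the values
$\theta_j(z_t)$, $t<k$, so that each of the others is an affine function of
the predictor's phases and the values set aside. Also, for each $j$ and every
window of $\tau+\tau'+1$ consecutive times before $k$, some nontrivial
combination of the $\theta_j(z_t)$ in that window is an affine function of
the predictor's phases alone. The size of the predictor does not enter the
bound. The intermediate states do not appear in the training condition
\eqref{eq:exact}.

\subsection{From Hidden Layers to the Embedding}

We now let the learner use atoms of the same kind as the world. It is not
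told the frequencies, the coefficients, the number of terms or the dimension.

\begin{theorem}[Symbolic Identifiability from Observations]\label{thm:exact}
Let $W$ be coupled, and let $\Omega\subseteq\R^n$ be connected and open with
$W(\Omega)\subseteq\Omega$. Let $h\colon\Omega\to\R^m$ be symbolic and
non-constant, and let
\[
 V(y)=M'y+b'+\sum_{\mu\in S'}u'_\mu e^{\mu y}
\]
with arbitrary width $m$, coefficients, and finite set $S'$ of linear forms.
Suppose that $h(W(z))=V(h(z))$ with positive probability under some diffuse
distribution on $\Omega$. Then there is an integer $d$ and, for each
$\lambda\in S$, a form $\mu_\lambda\in S'$ and a constant $c_\lambda$, such
that
\begin{equation}\label{eq:readout}
 \lambda z_{t+d}=\mu_\lambda V^t(h(z))+c_\lambda
 \qquad\text{for all }z\in\Omega,\ t\ge\max(0,-d).
\end{equation}
If $S$ spans the dual of $\CC^n$, then $z_{t+d}=T(V^t(h(z)))$ for one real
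affine map $T$. If in addition $m=n$, then $T$ is invertible and
$V=T^{-1}\circ W\circ T$ on $\R^n$.
\end{theorem}

Theorem~1 of~\cite{dobrin} starts from $h=\mathrm{id}$ and $V=W$. The last
assertion above derives both from zero prediction error, up to affine
coordinates and a time lag. Neither ambiguity can be removed, since
$h=T^{-1}\circ W^d$ is always exact for $d\ge0$. Once the law is identified,
the rounding bound of~\cite[Theorem~2]{dobrin} applies to the learned law in
the decoded coordinates.

\subsection{From Identifiability to Temporal Consistency}

Every dimension of $B$ requires a gate. The lower bounds above are therefore
also lower bounds on the size of the predictor.

\begin{corollary}[Exact-Prediction Ceiling]\label{cor:ceiling}
Let $W$ be irredundant and the target lossless. A predictor with $N$ gates
that is exact at horizon $k$ satisfies $k\le(N+\tau+\tau')/s$. A recurrent
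predictor with $N_1<s$ gates per step satisfies
\[
 k\le\frac{\tau+\tau'}{s-N_1}.
\]
\end{corollary}

The PGSA uses $s$ gates per step and is exact at every horizon, so the
threshold is sharp. Linear, polynomial and ReLU predictors have $N_1=0$ at
every size. The ceiling in~\cite{dobrin} concerns a positive tolerance and
assumes that biases accumulate coherently. This one concerns zero tolerance
and makes no assumption about the errors.

\section{Three Model Families}

\subsection{Pixel-Space Models}
Take $h=h'=g$, the renderer. If $g$ is a symbolic immersion and the law is
irredundant, an exact frame predictor linearly contains all but $2\ord g$
directions of the phase trajectory. For a coupled law, even a single
non-constant symbolic sensor as target forces
$\dim(A_k\cap B)\ge\frac12\lfloor k/n\rfloor-\tau-\frac32\tau'$, by
\eqref{eq:lossy} and Proposition~\ref{prop:growth}(b).

\subsection{Latent-Space Models}
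Take $\Phi$ to be the $k$-th iterate of a one-step predictor. A regularizer
may distort the embedding, for example by making it Gaussian, and a linear
probe of the embedding may then fail. As long as the embedding is symbolic
and lossless, Theorem~\ref{thm:hidden} still locates the phases in the hidden
units of any exact predictor.

\subsection{Transformer World Models}
A transformer built from softmax attention, layer normalization and
elementary activations is a program. A context of $c+1$ frames is the
symbolic map $h(z)=(g(z),\dots,g(z_c))$ of the earliest state, and its order
does not depend on the horizon. The theorem thus covers autoregressive
generation and direct prediction of a distant frame alike.

\section{The Formal Comparison}

\subsection{Physical Systems Covered}\label{sec:examples}

Take a simple graph on $\{0,\dots,\nu\}$ that has an edge at $0$ and whose
restriction to $\{1,\dots,\nu\}$ is connected. Pin $q_0=0$. Orient each edge
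$e=(i,j)$, let $\ell_eq=q_i-q_j$ for $q\in\R^\nu$, and put
\[
 F_\varphi(q)=b-\sum_eJ_e\,\varphi(\ell_eq)\,\ell_e^{\top},\qquad J_e\ne0 .
\]

\begin{proposition}[Explicit Laws]\label{prop:examples}
The first four laws below are coupled, and the fifth is irredundant.
\begin{center}\small\upshape
\begin{tabular}{@{}lll@{}}
\toprule
System & One step & Condition\\
\midrule
Pendulum, rotor network & $v'=\gamma v+F_{\sin}(q)$, $\ q'=q+v'$ & $\gamma\ne0$\\
Toda network & $v'=\gamma v+F_{\exp}(q)$, $\ q'=q+v'$ & $\gamma\ne0$\\
Kuramoto network & $q'=q+F_{\sin}(q)$ & none\\
Ricker populations (log scale) & $z'=z+b-\Gamma e^{z}$ & $\Gamma$ invertible, irreducible\\
Leaky recurrent network & $z'=Mz+b+\Gamma\tanh z$ & $M,\Gamma$ invertible\\
\bottomrule
\end{tabular}
\end{center}
\end{proposition}

In the first two rows, Theorem~\ref{thm:exact} reads all positions from one
embedding and all velocities from two consecutive embeddings. In the next two
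rows it reads the whole state from one embedding.

\subsection{Why the Hypotheses Are Needed}

\begin{proposition}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For every irredundant law and all $i,j\ge0$ with $i+j\le k$, equality
in \eqref{eq:lossless} occurs with $\tau=si$ and $\tau'=sj$.
\item There is a coupled law with an injective analytic encoder and a linear
predictor that are exact at every horizon. Thus ``symbolic'' cannot be
weakened to ``analytic''.
\item Theorem~\ref{thm:exact} is false if \textup{(C3)} or \textup{(C4)} is
omitted.
\end{enumerate}
\end{proposition}

\section{Approximate Identifiability: The Finite-Data Case}

Fix $W$, $k$, and a ball $U$. Let the weights $\omega$ range over an open set
$\Theta\subseteq\R^P$. Assume that $h_\omega$, $h'_\omega\circ W^k$, and all
nodes of $\Phi_\omega\circ h_\omega$ are analytic on $\Theta\times U$. Assume
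also that the orders of $h_\omega,h'_\omega$ are at most $\tau,\tau'$, that
every target is lossless, and that $r=\ord W^k-\tau-\tau'>0$. Let $x(z)$ and
$x'_\omega(z)$ list the phases of the world and of the predictor. A
\emph{probe} is a pair $(Q,Q')$ of rational matrices with $r$ rows such that
the entries of $Qx$ are $\Q$-independent modulo constants.

\begin{theorem}[Approximate Hidden-Layer Identifiability]\label{thm:approx}
Draw $P+1$ independent states from a diffuse distribution on $U$, and let
$\varepsilon(\omega)$ be the sum of the squared errors in \eqref{eq:exact} at
these states. Almost surely, for all compact $\Theta_0\subset\Theta$ and
$U_0\subset U$, there are $C,\alpha>0$ and finitely many probes such that,
for each $\omega\in\Theta_0$, one of these probes satisfies
\[
 \min_c\ \sup_{z\in U_0}\|Qx(z)-Q'x'_\omega(z)-c\|
 \le C\,\varepsilon(\omega)^\alpha .
\]
If the predictor has fewer than $r$ gates, then
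$\inf_{\Theta_0}\varepsilon>0$.
\end{theorem}

\section{Related Work}

\textbf{Identifiability of World Models.}
The statement we strengthen is Theorem~1 of~\cite{dobrin}. That paper also
asserts that symbolic grounding is necessary for long-horizon consistency,
and Theorem~\ref{thm:hidden} proves a precise statement of this kind. The
results of~\cite{klindt,nicollier,zhang} allow more general observation maps
than ours, but require specific stochastic latent processes.

\textbf{Deterministic mechanisms.}
Ahuja, Hartford, and Bengio~\cite{ahuja} show that a bijective encoder is
identified up to the maps that conjugate the true mechanisms into the
hypothesis class. They work out these maps for affine mechanisms with varying
offsets. Theorem~\ref{thm:exact} treats a single autonomous nonlinear
mechanism and does not assume bijectivity. Champion et al.~\cite{champion}
introduced the joint training of an encoder and a sparse symbolic law. Trenta
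et al.~\cite{trenta} identify latents up to componentwise monomials for sparse
polynomial differential equations, assuming a disentangled representation and
polynomial changes of coordinates.

\textbf{Identifiability of neural networks.}
Albertini and Sontag~\cite{albertini}, Fefferman~\cite{fefferman}, and
Vla\v{c}i\'c and B\"olcskei~\cite{vlacic} recover networks from their
input--output behaviour. There the two networks being compared share their
input and output coordinates. Here an unknown nonlinear map stands at each
end.

\textbf{Differential algebra.}
Our main tool is Ax's theorem~\cite{ax}, and the use of derivations follows Ax
and Rosenlicht~\cite{rosenlicht}. The case $\tau=\tau'=0$ of
Theorem~\ref{thm:hidden} is in substance Risch's structure
theorem~\cite{risch}. The idea of constraining a conjugacy through the
differential equations of the iterates goes back to Boshernitzan and
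Rubel~\cite{boshernitzan}; see also~\cite{becker}.
Bergweiler~\cite{bergweiler} proved that the iterates of a transcendental
entire function of one variable satisfy no common algebraic differential
equation. Proposition~\ref{prop:growth} is a quantitative, multivariable
statement of that type for our laws.

\section{Limitations}

\textbf{Algebraic laws are not covered.}
If $W$ is algebraic, then $\ord W^k=0$ and \eqref{eq:lossless} is empty. This
includes Euler steps of the Lorenz and Kepler systems. We obtain the
conclusion of~\cite{dobrin} from much less information, for a narrower class
of laws.

\textbf{Time is discrete and noiseless.}
The results concern the stated update maps. They do not cover the exact flows
that some of these maps approximate.

\textbf{The horizon may need to be long.}
The order of an encoder can be as large as its number of transcendental
units. For an irredundant law, \eqref{eq:lossless} is informative only once
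$sk>\tau+\tau'$. Theorem~\ref{thm:exact} needs only one-step exactness, but it
needs an encoder that is analytic on a forward-invariant domain.

\textbf{Stability depends on the architecture.}
The constants in Theorem~\ref{thm:approx} depend on the architecture, the
compact sets and the sample, and are not explicit. We make no claim that an
optimizer reaches a small loss. The proofs have not been machine-checked.

\section{Conclusion}

For the laws studied here, linear identifiability follows from exact
prediction. A deep predictor must carry the physical phases in its hidden
units, apart from a bounded number of directions absorbed by the encoders. A
symbolic predictor places them in the embedding itself. Neither the state nor
the law has to be supplied.

\appendix

\section{Full Proofs}\label{app:proofs}

Fields of functions consist of quotients of analytic functions on a connected
open set. Write $\td$ for transcendence degree over $K$, and $\partial_l$ for
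$\partial/\partial z^l$, the derivative in the $l$-th coordinate. Since
$\det DW\not\equiv0$, composition with $W^t$ is a field embedding and $DW^t$ is
invertible as a matrix of functions.

\begin{lemma}[Ax]\label{lem:ax}
If analytic functions $x_1,\dots,x_r$ are $\Q$-independent modulo constants,
then $\td K(x,e^x)\ge r$.
\end{lemma}

\begin{proof}
Ax's theorem~\cite[Theorem~3]{ax} states, under this hypothesis, that
\[
 \trdeg_\CC\CC(x_1,\dots,x_r,e^{x_1},\dots,e^{x_r})
 \ge r+\operatorname{rank}(\partial_lx_i).
\]
Extend $x$ by $j$ coordinate functions to a basis of
$\operatorname{span}_\Q(x,z)$ modulo constants. The Jacobian then has rank
$n$, so the transcendence degree is at least $r+j+n$. Removing the $j$ new
exponentials lowers it by at most $j$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:growth} (Order Growth)}

Let $W$ be irredundant. Put $\theta_{tj}=\theta_j(z_t)$,
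$w_{tj}=e^{\theta_{tj}}$, $w_t=(w_{tj})_j$, and $\cK_t=K(w_0,\dots,w_{t-1})$.
The field $\cK_t$ contains $z_t$ and is closed under differentiation.

\textbf{Independence.}
Suppose that $w_0,\dots,w_t$ are algebraically independent over $K$. Then
\begin{equation}\label{eq:fresh}
 \psi\in\cK_1\ \text{ and }\ \psi(z_t)\in\cK_t\quad\Longrightarrow\quad\psi\in K.
\end{equation}
Indeed, write $\psi=\rho(z,w_0)$ with $\rho$ rational. If $\rho$ depends on
$w$, so does $\rho(z_t,\cdot)$, because the coordinates of $z_t$ are
algebraically independent over $\CC$. Its value at $w_t$ is then outside
$\cK_t$.

We claim that all the $\theta_{tj}$ are $\Q$-independent modulo constants. At
time $0$ this follows from (I1). If it holds up to time $t$,
Lemma~\ref{lem:ax} makes $w_0,\dots,w_t$ algebraically independent over $K$. A
relation ending at time $t+1$ would give $(\theta\circ W)(z_t)\in\cK_t$ for a
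nontrivial combination $\theta$, contrary to \eqref{eq:fresh} and (I1). Hence
\eqref{eq:fresh} holds for all $t$, and $\dim A_k=\td\cK_k=sk$.

\textbf{Perturbations.}
For $a=(a_0,\dots,a_{k-1})\in(\CC^s)^k$ define
\begin{equation}\label{eq:xi}
 \xi_0(a)=0,\qquad \xi_{t+1}(a)=DW(z_t)\,\xi_t(a)+f_{a_t}(z_t).
\end{equation}
This is the first-order response of the trajectory to a rescaling of its
atoms. Note that $\xi_t(a)\in\cK_t^n$.

\begin{lemma}[Invisible Perturbations]\label{lem:perturb}
Let $\phi$ be symbolic, and let
$\cN=\{a\in\CC^{sk}:D\phi(z_k)\,\xi_k(a)=0\}$. Then $\cN$ has codimension at
most $\ord(\phi\circ W^k)+\ord\phi$.
\end{lemma}

\begin{proof}
Put $\cF=K\langle\phi\circ W^k\rangle$,
$\cH=\{\psi(z_k):\psi\in K\langle\phi\rangle\}$, and $\cP=\cK_k\cH$. The field
$\cP$ is closed under differentiation and contains $\cF$. Let $\mathcal D$ be
the $\cP$-space of derivations $\delta$ of $\cP$ that vanish on $\cF$ and obey
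\begin{equation}\label{eq:chain}
 \delta\bigl(\psi(z_k)\bigr)=D\psi(z_k)\,\delta z_k
 \qquad(\psi\in K\langle\phi\rangle).
\end{equation}
The derivations vanishing on $\cF$ form a space of dimension
$\td\cP-\td\cF\ge sk-\td\cF$. The difference of the two sides of
\eqref{eq:chain} is a derivation $\cH\to\cP$ that vanishes on $\CC(z_k)$. So
\eqref{eq:chain} imposes at most $\ord\phi$ linear conditions, and
$\dim\mathcal D\ge sk-\td\cF-\ord\phi$.

Define $a(\delta)\in\cP^{sk}$ by
$a_{tj}(\delta)=\delta w_{tj}/w_{tj}-\delta\theta_{tj}$. If $a(\delta)=0$, then
$\delta$ kills each $\cK_t$ by induction on $t$, and then kills $\cH$ by
\eqref{eq:chain}. Thus $a$ is injective on $\mathcal D$. Applying $\delta$ to
$z_{t+1}=R(z_t,w_t)$ gives the recursion \eqref{eq:xi}, extended
$\cP$-linearly. Hence $\delta z_t=\xi_t(a(\delta))$.

For $\delta\in\mathcal D$, the bracket $[\partial_l,\delta]$ also lies in
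$\mathcal D$. It kills $\cF$ because $\partial_l\cF\subseteq\cF$. It obeys
\eqref{eq:chain} because $\partial_l$ and $\delta$ both do and second
derivatives of $\psi$ are symmetric. From
$\partial_lw_{tj}/w_{tj}=\partial_l\theta_{tj}$ we get
$a([\partial_l,\delta])=\partial_la(\delta)$. So the subspace
$a(\mathcal D)\subseteq\cP^{sk}$ is closed under every $\partial_l$.

Take its basis in reduced echelon form. A derivative of a basis vector lies
in the subspace and has zeros at all pivots, so it vanishes. The basis
therefore lies in $\CC^{sk}$. Each basis vector $a(\delta)$ belongs to $\cN$,
since $0=\delta(\phi(z_k))=D\phi(z_k)\,\xi_k(a(\delta))$.
\end{proof}

\textbf{Part (a).}
Take $\phi=\mathrm{id}$. Suppose $0\ne a\in\cN$, and let $t$ be the last index
with $a_t\ne0$. From $\xi_k=0$ we get $\xi_{t+1}=0$, so
$\bigl((DW)^{-1}f_{a_t}\bigr)(z_t)=-\xi_t\in\cK_t^n$. This contradicts
\eqref{eq:fresh} and (I2). Thus $\cN=0$, and Lemma~\ref{lem:perturb} gives
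$\ord W^k\ge sk$. The reverse inequality holds because
$K\langle W^k\rangle\subseteq\cK_k$.

\textbf{Part (b).}
Let $W$ be coupled. Identify $a\in\CC^s$ with the additive function on the
group generated by $S$ that sends $\theta_j$ to $a_j$. Then
$f_a=\sum_\lambda a(\lambda)u_\lambda e^{\lambda z}$. The functions $1$ and
$e^{\lambda z}$, $\lambda\in S$, are linearly independent over $K$, so (C2)
gives (I1). If $f_a=DW\,\zeta$ with $\zeta\in K^n$, comparing coefficients
gives $M\zeta=0$ and $a(\lambda)=\lambda\zeta$ for $\lambda\in S$. By (C1),
$a=0$. This proves (I2).

Passing to a non-constant component, assume that $\phi$ is scalar. Put
$r=\ord(\phi\circ W^k)$, $\cF=K\langle\phi\circ W^k\rangle$, and
$\cP_t=\cF\cK_t$. The row vectors
\[
 \eta_t=D(\phi\circ W^k)\,(DW^t)^{-1}\in\cP_t^n
\]
are nonzero, and satisfy $\eta_t=\eta_{t+1}DW(z_t)$ and $\eta_k=D\phi(z_k)$.
Call $t\in\{0,\dots,k-1\}$ \emph{good} if:
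\begin{enumerate}[label=(\roman*),nosep]
\item every vector of $\CC^s$ is the block $a_t$ of some $a\in\cN$ whose later
blocks vanish;
\item the entries of $w_t$ are algebraically independent over $\cP_t$.
\end{enumerate}
Each failure of (i) contributes at least one to the codimension of $\cN$, so
there are at most $r+\ord\phi$ such failures. Since
$\sum_t\trdeg_{\cP_t}\cP_{t+1}=\td\cP_k-r\ge sk-r$, condition (ii) fails at most
$r$ times.

Let $t$ be good, and take $a$ as in (i). Then
\[
 0=\eta_k\xi_k=\eta_{t+1}\xi_{t+1}=\eta_t\xi_t+\eta_{t+1}f_{a_t}(z_t).
\]
Hence $\eta_{t+1}f_c(z_t)\in\cP_t$ for every $c\in\CC^s$. For $\zeta\in\CC^n$,
the choice $c(\lambda)=\lambda\zeta$ gives $f_c=(DW-M)\zeta$, so
$\eta_t\zeta-\eta_{t+1}M\zeta\in\cP_t$. By (C1), $\eta_{t+1}\in\cP_t^n$. Now
\[
 \sum_{\lambda\in S}c(\lambda)\,(\eta_{t+1}u_\lambda)\,e^{\lambda z_t}\in\cP_t
 \qquad\text{for every }c,
\]
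and the $e^{\lambda z_t}$ are distinct non-constant Laurent monomials in
$w_t$. By (ii), $\eta_{t+1}u_\lambda=0$ for all $\lambda$. It follows that
$\eta_t=\eta_{t+1}M$.

If the $n$ times $t-n+1,\dots,t$ were all good, we would have
$\eta_{t+1}M^ju_\lambda=0$ for all $j<n$. Then $\eta_{t+1}=0$ by (C3), which is
false. At least $\lfloor k/n\rfloor$ times are therefore not good, and
$2r+\ord\phi\ge\lfloor k/n\rfloor$. $\square$

\subsection*{Proof of Theorem~\ref{thm:hidden} (Hidden-Layer Identifiability)}

Let $\cK$ be generated over $K$ by the nodes in $k$ steps of $W$. Let $\cL$ be
generated over $K\langle h\rangle$ by the nodes of $\Phi\circ h$. Both fields
are closed under differentiation, by induction along the programs. Only a
gate can raise the transcendence degree, and by at most one. It does not do
so if its phase is a rational combination of earlier phases plus a constant,
since the phase and its exponential are then algebraic over earlier nodes.
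Hence
\[
 \td\cK\le\dim A_k,\qquad \td\cL\le\dim B+\tau .
\]

Suppose that fields $E_1\supseteq\cK$ and $E_2\supseteq\cL$ both contain a field
$\cF\supseteq K$. Choose a basis of $A_k+B$ among the phases of the two
programs. Lemma~\ref{lem:ax} gives
\[
 \dim(A_k+B)\le\td(E_1E_2)\le\td E_1+\td E_2-\td\cF .
\]
If $\td E_1+\td E_2\le\dim A_k+\dim B+\tau+\tau'$, we conclude that
\begin{equation}\label{eq:count}
 \dim(A_k\cap B)\ge\td\cF-\tau-\tau'.
\end{equation}
We make two choices of these fields. Let
$\cH=\{\psi(z_k):\psi\in K\langle h'\rangle\}$. It has transcendence degree at
most $\tau'$ over $\CC(z_k)$, and hence at most $n+\tau'$ over $\CC$.

\textbf{Arbitrary target.}
Take $E_1=\cK\cH$, $E_2=\cL$, and $\cF=K\langle h'\circ W^k\rangle$. The chain
rule gives $\cF\subseteq E_1$, and \eqref{eq:exact} gives $\cF\subseteq E_2$.
Since $\cK$ contains $z_k$, we have $\td E_1\le\dim A_k+\tau'$. Then
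\eqref{eq:count} is \eqref{eq:lossy}.

\textbf{Lossless target.}
Take $E_1=\cK$, $E_2=\cL\cH$, and $\cF=K\langle W^k\rangle\subseteq E_1$. The
components of $h'(z_k)$ lie in $\cL\cap\cH$. Some $n$ of them have nonzero
Jacobian and so are algebraically independent over $\CC$. Therefore
$\td E_2\le\td\cL+\tau'$. In the identity
\[
 Dh'(z_k)\,DW^k=D(\Phi\circ h),
\]
the first factor has entries in $\cH$ and full column rank, and the right side
has entries in $\cL$. So $DW^k$ has entries in $E_2$. By the chain rule $E_2$
is then closed under differentiation. It contains $z_k$, so it contains $\cF$.
Now \eqref{eq:count} is \eqref{eq:lossless}.

The last assertion of the theorem follows from
Proposition~\ref{prop:growth}(a). $\square$

\subsection*{Proof of Theorem~\ref{thm:exact} (Symbolic Identifiability from Observations)}

By analyticity, $h\circ W=V\circ h$ on $\Omega$. Write $y=h(z)$, and let
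$\sigma\psi=\psi\circ W$. The operator $\sigma$ preserves symbolic functions on
$\Omega$, by the chain rule. Working modulo constants, put
\[
 B_k=\operatorname{span}_\Q\{\sigma^t(\mu y):\mu\in S',\ t<k\},\qquad
 A_\infty=\bigcup_kA_k,\qquad B_\infty=\bigcup_kB_k .
\]
The predictor $V^k$ is exact at horizon $k$. By \eqref{eq:lossy} and
Proposition~\ref{prop:growth}(b),
\begin{equation}\label{eq:meet}
 A_\infty\cap B_\infty\ne0 .
\end{equation}

\textbf{Step 1: no linear recurrences.}
Let $\psi$ be symbolic. Suppose that, for infinitely many $t$, $\sigma^t\psi$
lies modulo constants in a fixed finite-dimensional space of symbolic
functions. These shifts have bounded order, so $\psi$ is constant by
Proposition~\ref{prop:growth}(b). In particular, the symbolic functions modulo
constants form a torsion-free $\CC[\sigma]$-module. It embeds in the vector
space $\cV$ obtained by extending scalars to $\CC(\sigma)$.

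\textbf{Step 2: independence of exponentials.}
We claim that functions $e^x$, whose exponents represent distinct elements of
$A_\infty+B_\infty$, are linearly independent over $\CC$.

For a finite-dimensional subspace $X\subseteq A_\infty+B_\infty$, let
$\CC(e^X)$ be generated by the exponentials of its elements, and set
$\Delta(X)=\dim X-\trdeg_\CC\CC(e^X)$. This integer does not decrease when $X$
grows. For $X=A_k+B_k$, the formulas for $W$ and $V$ show that $X$ lies in the
compositum of $K\langle h\rangle$ and $\CC(e^X)$. Lemma~\ref{lem:ax} then gives
$\Delta(X)\le\ord h$. Hence $\Delta$ attains a maximum, say at $X_0$.

By maximality, elements that are $\Q$-independent modulo $X_0$ have
exponentials that are algebraically independent over $\CC(e^{X_0})$. So
exponentials whose exponents are distinct modulo $X_0$ are linearly
independent.

Suppose now that $\sum_ic_ie^{x_i}=0$ is a nontrivial relation. Applying
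$\sigma^t$ shows that for each $t$ some pair $i\ne j$ has
$\sigma^t(x_i-x_j)\in X_0$. One pair occurs for infinitely many $t$. By Step~1,
$x_i-x_j$ is constant. This proves the claim.

\textbf{Step 3: a basis of atoms.}
Call two non-constant exponents $x,x'$ \emph{equivalent} if $x'=\sigma^jx$ in
$\cV$ for some $j\in\mathbb Z$. The integer $j$ is unique by Step~1, and
$e^{x'}=c\,\sigma^je^x$ in $\cV$ with $c\ne0$. Exponentials of inequivalent
exponents in $A_\infty+B_\infty$ are independent over $\CC(\sigma)$: clearing
denominators in a relation would contradict Step~2, with $e^0=1$ accounting
for the constant term.

The exponents $\kappa z$, $\kappa\in S$, are pairwise inequivalent, because
$\dim A_k=sk$ for all $k$. Extend the $e^{\kappa z}$ to a basis of the
$\CC(\sigma)$-span of all $e^{\kappa z}$ and $e^{\mu y}$, using one $e^{\mu y}$
from each remaining class. Let $\pi_\kappa$ denote the coordinate along
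$e^{\kappa z}$. In $\cV$ the two laws read
\begin{equation}\label{eq:transfer}
 z=(\sigma I-M)^{-1}\sum_{\kappa\in S}u_\kappa e^{\kappa z},\qquad
 y=(\sigma I-M')^{-1}\sum_{\mu\in S'}u'_\mu e^{\mu y}.
\end{equation}

\textbf{Step 4: a common lag.}
For $\kappa\in S$, let $d_\kappa$ be the largest integer $j$ such that
$\mu y=\sigma^j(\kappa z)$ for some $\mu\in S'$. Put $d_\kappa=-\infty$ if there
is none. Define the degree of a rational function of $\sigma$ as that of its
numerator minus that of its denominator. The entries of $(\sigma I-M')^{-1}$
have degree at most $-1$. By \eqref{eq:transfer}, the entries of
$\pi_\kappa(y)$ have degree at most $d_\kappa-1$, and they vanish if
$d_\kappa=-\infty$.

By \eqref{eq:meet}, choose $0\ne x\in A_\infty\cap B_\infty$. The first formula
in \eqref{eq:transfer} gives $\pi_\kappa(x)\ne0$ for some $\kappa$. Since $x$ is
also a $\CC[\sigma]$-combination of the entries of $y$, we get
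$\pi_\kappa(y)\ne0$. Thus some $d_\kappa$ is finite.

Let $d_\lambda$ be finite, with $\mu y=\sigma^{d_\lambda}(\lambda z)$, and let
$\lambda u_\kappa\ne0$. Then
\[
 \mu\,\pi_\kappa(y)=\sigma^{d_\lambda}\,\lambda(\sigma I-M)^{-1}u_\kappa
\]
has degree exactly $d_\lambda-1$. Hence $d_\kappa\ge d_\lambda$. By (C4), all
the $d_\kappa$ equal one integer $d$. So for each $\lambda$ there is
$\mu_\lambda\in S'$ with $\mu_\lambda y=\sigma^d(\lambda z)$ in $\cV$. By
Step~1 this gives \eqref{eq:readout} at $t=\max(0,-d)$. Applying $\sigma$ gives
it at all later times, with the same constants.

\textbf{Step 5: the state and the law.}
If $S$ spans the dual space, solve \eqref{eq:readout} for $z_{t+d}$ and take
real parts to obtain $T$. The values $z_{t+d}$ contain an open set, so $T$ is
surjective. If $m=n$, then $T$ is invertible, and the values $V^t(h(z))$ also
contain an open set. On that set $T\circ V=W\circ T$, and by analyticity this
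holds on $\R^n$. $\square$

\subsection*{Proof of Corollary~\ref{cor:ceiling} (Exact-Prediction Ceiling)}

Theorem~\ref{thm:hidden} gives $N\ge\dim B\ge sk-\tau-\tau'$. For a recurrent
predictor take $N=kN_1$. $\square$

\subsection*{Proof of Proposition~\ref{prop:examples} (Explicit Laws)}

\textbf{Networks.}
Here $S=\{\pm i\ell_e\}$ for the sine and $S=\{\ell_e\}$ for the exponential.
The vector $u_\lambda$ is a nonzero multiple of $(\ell_e^\top,\ell_e^\top)$ in
the coordinates $(q,v)$, or of $\ell_e^\top$ for the Kuramoto law. The graph is
connected and pinned, so the $\ell_e^\top$ span $\R^\nu$. This gives (C2). We
have $\ell_e\ell_{e'}^\top\ne0$ exactly when $e$ and $e'$ share a vertex other
than $0$. This gives (C4).

For the second-order laws, $M(q,v)=(q+\gamma v,\gamma v)$ and
$\det DW=\det M=\gamma^\nu$. The $u_\lambda$ span all vectors $(\zeta,\zeta)$,
and $M(\zeta,\zeta)-\gamma(\zeta,\zeta)=(\zeta,0)$. This gives (C1) and (C3).
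For the Kuramoto law $M=I$, so (C1) and (C3) are immediate. It induces a map
of degree one on the torus, so $\det DW\not\equiv0$.

\textbf{Ricker law.}
Here $M=I$, the forms are the coordinates, and the $u_\lambda$ are the columns
of $-\Gamma$. Invertibility gives (C2) and (C3), and irreducibility is (C4).
Also $DW\to I$ as all coordinates tend to $-\infty$.

\textbf{Recurrent network.}
Take $\theta_j=2z^j$. Invertibility of $\Gamma$ gives (I1). With
$\Sigma=\operatorname{diag}(\operatorname{sech}^2z^j)$, we have
$DW=M+\Gamma\Sigma$ and $f_a=\frac12\Gamma\Sigma a$. Thus $DW\to M$ as all
coordinates tend to infinity. The functions $1$ and
$\operatorname{sech}^2z^j$ are linearly independent over $K$. So
$f_a=DW\,\zeta$ with $\zeta\in K^n$ forces $M\zeta=0$ and $a=2\zeta$, whence
$a=0$. $\square$

\subsection*{Proof of Proposition~\ref{prop:sharp} (Sharpness)}

(a) Let $h=W^i$, let $h'$ be the local inverse of $W^j$ sending $z_k$ to
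$z_{k-j}$, and let $\Phi=W^{k-i-j}$. Composition with $W^j$ maps
$K\langle h'\rangle$ onto $K\langle W^j\rangle$, by the formulas for derivatives
of an inverse. So the orders are $si$ and $sj$. Here $B\subseteq A_k$ and
$\dim B=s(k-i-j)$.

(b) The coupled law $W(z)=z+\frac12-e^z$ has a fixed point with multiplier
$\frac12$. Koenigs' linearization theorem gives an injective analytic $h$ on an
invariant interval around that point with $h\circ W=\frac12h$. The predictor
has no gates.

(c) Append to a coupled law an independent coordinate that never changes.
Only (C3) fails, and that coordinate is an exact encoder with $V=\mathrm{id}$.
Next take two uncoupled pendula. Only (C4) fails, and the state of the first
is an exact encoder that contains nothing about the second. $\square$

\subsection*{Proof of Theorem~\ref{thm:approx} (Approximate Hidden-Layer Identifiability)}

We use three standard facts of real analytic geometry~\cite{bierstone}. The
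zero set of a nonzero analytic function on a connected manifold is covered by
countably many connected analytic submanifolds of lower dimension. The zero
set $Z$, in a closed ball, of a function $\varepsilon$ analytic near that ball
is a finite union of connected analytic submanifolds. If $Z\ne\emptyset$, then
\L{}ojasiewicz's inequality
$\operatorname{dist}(\omega,Z)\le C|\varepsilon(\omega)|^\alpha$ holds on the
ball for some $C,\alpha>0$.

\textbf{Zero training loss implies exactness.}
The argument is a dimension count in the manner of Sontag~\cite{sontag}. Let
$\Theta'$ be the open set of weights for which \eqref{eq:exact} fails somewhere
on $U$. We claim that, almost surely, the weights in $\Theta'$ that fit $j$
samples are covered by countably many connected analytic submanifolds of
$\Theta'$ of dimension at most $P-j$. This is clear for $j=0$. Given such a
cover, choose one weight on each submanifold. Since the distribution is
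diffuse, almost surely none of them fits the next sample. The squared error at
that sample is then a nonzero analytic function on each submanifold, and the
dimension drops. After $P+1$ samples no weight in $\Theta'$ remains. The set of
exceptional samples is $\sigma$-compact, hence measurable, so Fubini's theorem
justifies the successive conditioning.

\textbf{Finitely many probes suffice.}
By compactness we may take $\Theta_0$ to be a closed ball. Let $Z$ be the zero
set of $\varepsilon$ in it. By Theorem~\ref{thm:hidden}, each $\omega\in Z$ has
a probe for which $Qx-Q'x'_\omega$ is constant in $z$. For a fixed probe, this
condition is the vanishing of a family of analytic functions of $\omega$.
There are countably many probes. On each of the finitely many submanifolds
making up $Z$, some probe therefore works on a set of positive measure, and
hence on the whole submanifold.

\textbf{The bound.}
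Suppose $Z\ne\emptyset$. Given $\omega$, use the probe of a nearest point of
$Z$. The phases are Lipschitz in $\omega$, uniformly on $U_0$, so the readout
error is at most a constant times $\operatorname{dist}(\omega,Z)$.
\L{}ojasiewicz's inequality gives the bound. If $Z=\emptyset$, then
$\varepsilon$ has a positive minimum, and the bound holds for any fixed probe
once $C$ is large. With fewer than $r$ gates, Theorem~\ref{thm:hidden} forces
$Z=\emptyset$. $\square$

\end{document}
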